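\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}_{\infty}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\const}{\mathit{const}}

\title{FNNC Revisited: Generalization through Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural classifier can be trained for fairness by penalizing its violation of Demographic Parity or Equalized Odds on each mini-batch. Padala and Gujar proved that these batch constraints generalize, as do the cross-entropy and $Q$-mean losses. Their proof uses Rademacher complexity, Massart's lemma, the contraction principle and a separate covering argument for each measure.

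We give a one-page proof of their theorem which quotes no tail bound other than Markov's inequality. The three batch measures are seminorms, so one estimate shows that all of them are both bounded and Lipschitz. The theorem concerns only lower tails of non-negative variables, so a second-order Taylor bound supplies the concentration. The proof also gives explicit constants and removes the batch size from the bounds.
\end{abstract}

\section{Introduction}

Classifiers that inform decisions about people are often required to treat sensitive groups alike. Two common requirements are \emph{Demographic Parity} (DP) \cite{dwork}, which compares the rates of positive predictions, and \emph{Equalized Odds} (EO) \cite{hardt}, which compares the error rates. Training can enforce them only on the available data. Hence one needs a guarantee that they continue to hold on new data.

Padala and Gujar \cite{fnnc} provide such a guarantee for their fair neural network classifier, FNNC. It evaluates the constraints on mini-batches and adds them to the loss with a Lagrange multiplier. Their main theorem \cite[Theorem 2]{fnnc} bounds the expected value of each constraint and loss by its training average plus a covering number term. Their Theorem 3 estimates that term for feed-forward networks. (We follow the numbering of the arXiv version.)

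The constraints do not decompose over samples, but this causes no difficulty once a whole batch is viewed as one observation. Three features of the theorem then make an elementary proof possible. The cover does not depend on the data, so symmetrization is not needed. The bound is one-sided and the measures are non-negative, so Hoeffding's lemma is not needed either. Finally, each batch measure is a norm of a vector of averages, so the measures need not be treated separately.

\medskip
\noindent\emph{Our Contribution:} i) We prove all four bounds of the main theorem of \cite{fnnc} from one short lemma (Theorem \ref{thm:main}). ii) With no extra work, we obtain the constant $C=3$, drop the assumption that the constraints are at most $1$, and remove the dependence on the batch size. iii) We prove the bound for networks by rounding one weight at a time (Theorem \ref{thm:net}), so the final rate does not rest on a quoted covering lemma.

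\section{Related Work}
\label{sec:rw}

Earlier work on bounds of this kind falls into three groups.

i) The first group uses Rademacher complexity \cite{ssbd}. The proof in \cite{fnnc} belongs here, and it parallels the analysis of learned auctions by D\"utting et al.\ \cite{dutting}. It is the only earlier proof of this theorem that we know.

ii) The second group applies a tail inequality at each point of a sup-norm cover and takes a union bound; see \cite{cucker} or the notes \cite{sutherland}. This classical method is the closest to ours, and Lemma \ref{lem:cover} is an instance of it. The Taylor argument we use for the lower tail is taken from Maurer \cite{maurer}. Tewari and Chaudhuri \cite{tewari} use Lipschitz continuity in the sup norm to remove the list length from bounds for ranking, much as we remove the batch size. Covering a network class by quantizing its weights is also standard \cite{ou,petersen}. We claim none of these techniques as new. What we add is the observation that the Taylor bound and a single seminorm estimate suffice for the whole theorem, with its stated constants.

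iii) The third group studies the generalization of fairness in other settings. Agarwal et al.\ \cite{agarwal} write DP and EO as linear constraints on conditional moments, and our seminorms rest on the same linearity. Cotter et al.\ \cite{cotter} enforce the constraints on a validation set. Information-theoretic and PAC-Bayesian bounds appear in \cite{laakom} and \cite{bastian}. We do not use these results.

\section{Preliminaries and Background}

A sample consists of an instance $x\in X\subseteq\mathbb{R}^d$, a sensitive attribute $a\in\{0,1\}$ and a label $y\in\{0,1\}$. A batch is a random list $z=(x_i,a_i,y_i)_{i=1}^S$ of samples. The training data are $B$ independent copies $z^{(1)},\dots,z^{(B)}$ of $z$. Samples within a batch need not be independent. All functions are measurable and all logarithms are natural.

\begin{definition}[Generalization Gap]
For a bounded function $g$ of a batch,
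\[
\Delta(g)=\E[g(z)]-\frac1B\sum_{\ell=1}^B g(z^{(\ell)}).
\]
\end{definition}

\begin{definition}[Covering Number]
For a class $\mathcal U$ of functions from $X$ to a closed interval $I$, $\N(\mathcal U,r)$ is the least number of closed balls of radius $r$, in the norm $\|u\|_\infty=\sup_x|u(x)|$, whose union contains $\mathcal U$.
\end{definition}

Adding a constant to $g$ does not change $\Delta(g)$. The number $\N(\mathcal U,r)$ is non-increasing in $r$. Our proofs apply whether or not the centers of the balls are required to lie in $\mathcal U$. In either case we may take them to be $I$-valued, since clipping a center to $I$ moves it no farther from any member of $\mathcal U$.

\section{FNNC and Its Guarantees}

We now recall the model and the measures of \cite{fnnc}, and then state the bounds.

\subsection{Network Architecture}

A score $f:X\to[-L,L]$ from a class $\mathcal F$ gives the classifier $h=\phi\circ f$, where $\phi(t)=e^t/(1+e^t)$ is the two-class softmax. These classifiers form the class $\mathcal H$. Theorem \ref{thm:main} holds for any class $\mathcal F$ of $[-L,L]$-valued functions and any class $\mathcal H$ of $[0,1]$-valued functions.

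In Theorem \ref{thm:net}, $\mathcal F$ consists of the networks with $R\ge1$ hidden layers of fixed widths,
\begin{equation}
\label{eq:net}
f_w(x)=A_{R+1}\,\sigma(A_R\cdots\sigma(A_1x)),\qquad \|w\|_1\le W.
\end{equation}
Here $w\in\mathbb{R}^D$ lists the entries of all the matrices. The activation $\sigma$ acts coordinatewise, is $1$-Lipschitz and fixes $0$, as ReLU does. The constant $L$ bounds the absolute values of the input coordinates as well as the output. Appendix \ref{app:hyp} explains why these conventions on $L$ are needed.

\subsection{Constraints and Losses}

Fix a batch and put $p=(h(x_i))_{i=1}^S$ and $y=(y_i)_{i=1}^S$. Products of vectors are taken coordinatewise. For $v\in\mathbb{R}^S$, let $\avg{v}_{a=1}$ be the average of $v_i$ over the indices with $a_i=1$, and similarly for other conditions. The difference between the two groups is
\[
G(v)=\avg{v}_{a=1}-\avg{v}_{a=0}.
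\]
In this notation the three batch measures of \cite{fnnc} are
\begin{align*}
\const^{DP}_h(z)&=|G(p)|,\\
\const^{EO}_h(z)&=|G((1-y)p)|+|G(y(1-p))|,\\
l^{Q}_h(z)&=\sqrt{\bigl(1-\avg{p}_{y=1}\bigr)^2+\bigl(1-\avg{1-p}_{y=0}\bigr)^2}.
\end{align*}
That paper also considers EO with a maximum in place of the sum, and the $Q$-mean loss divided by $\sqrt2$. We cover both variants. The formulas presuppose that the sets averaged over are non-empty, so we take $S\ge2$. If a batch can miss a group or a label, we give the affected measure the value $0$ on that batch.

The cross-entropy loss of a sample is
\[
l^{CE}_f(x,y)=-y\log\phi(f(x))-(1-y)\log\bigl(1-\phi(f(x))\bigr).
\]
As in \cite[Theorem 2]{fnnc}, its gap $\Delta(l^{CE}_f)$ is taken over $B$ independent samples. Our proof applies equally to its averages over $B$ batches.

\subsection{Generalization Bounds}

The first part of the following statement is \cite[Theorem 2]{fnnc}, with its unspecified constant $C$ equal to $3$ and without its assumption $\const^k\le1$.

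\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1)$. Each of the following four bounds holds with probability at least $1-\delta$, simultaneously for all $h\in\mathcal H$ or all $f\in\mathcal F$:
\begin{align*}
\Delta(\const^k_h)&\le 2\Omega_k+3\sqrt{\log(1/\delta)/B},\qquad k\in\{DP,EO\},\\
\Delta(l^{CE}_f)&\le 2\Omega_L+3L\sqrt{\log(1/\delta)/B},\\
\Delta(l^{Q}_h)&\le 2\Omega_Q+3\sqrt{\log(1/\delta)/B},
\end{align*}
where
\begin{align*}
\Omega_{DP}=\Omega_{EO}&=\inf_{\mu>0}\Bigl\{\mu+\sqrt{2\log\N(\mathcal H,\mu/(2S))/B}\Bigr\},\\
\Omega_L&=\inf_{\mu>0}\Bigl\{\mu+L\sqrt{2\log\N(\mathcal F,\mu/S)/B}\Bigr\},\\
\Omega_Q&=\inf_{\mu>0}\Bigl\{\mu+\sqrt{2\log\N(\mathcal H,\mu/S)/B}\Bigr\}.
\end{align*}
Moreover, the bounds remain true when the covering radius is enlarged to $\mu/2$ for $\mathcal H$ and to $\mu$ for $\mathcal F$.
\end{theorem}

The next statement gives the upper bounds of \cite[Theorem 3]{fnnc}, where $r=\mu/S$.

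\begin{theorem}
\label{thm:net}
For the networks in Eq.~\eqref{eq:net} and every $r>0$,
\[
\N(\mathcal H,r)\le\N(\mathcal F,r)\le\left\lceil\frac{2DLW^{R+1}}{r}\right\rceil^D\le\left\lceil\frac{DL(2W)^{R+1}}{r}\right\rceil^D.
\]
Consequently, for $B\ge\max\{W^{-4},L^{-4}\}$,
\[
\max\{\Omega_{DP},\ \Omega_{EO},\ \Omega_Q,\ \Omega_L/L\}\le5\sqrt{\frac{RD\log(WBSDL)}{B}}.
\]
\end{theorem}

The condition on $B$ is automatic when $W,L\ge1$. In general some such condition is implicit in the $\mathcal O(\cdot)$ of \cite{fnnc}, since the logarithm must be positive. The two theorems are proved in Appendices \ref{app:main} and \ref{app:net}.

\section{Comparison with Earlier Proofs}

We compare the proof of Theorem \ref{thm:main} with the first two approaches of Section \ref{sec:rw}.

\begin{itemize}[leftmargin=*]
\item \emph{The original proof} \cite[Appendix C]{fnnc}: It quotes three results. These are the Rademacher generalization bound (which rests on McDiarmid's inequality and symmetrization), Massart's lemma and the Ledoux--Talagrand contraction principle. It then proves four more lemmas, one for each measure. We use none of the three results, and we cover only $\mathcal H$ and $\mathcal F$ themselves. Eq.~\eqref{eq:semi} takes the place of the three covering lemmas for DP, EO and $Q$-mean.

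\item \emph{The classical covering method} \cite{cucker,sutherland}: Applied here, it would quote Hoeffding's or Bernstein's inequality, and then require a range and a Lipschitz constant for each measure. We keep its outline. The single line Eq.~\eqref{eq:mgf} does the work of the quoted inequality, and Eq.~\eqref{eq:semi} gives the range and the Lipschitz constant of all three batch measures. Hoeffding's inequality would give a smaller constant and a two-sided bound, but the theorem asks for neither.
\end{itemize}

\section{Discussion and Conclusion}

The FNNC measures generalize because they are non-negative, bounded, and move little when every prediction moves little. An average moves no more than its entries do, however many entries there are. Hence the $\sqrt{\log S}$ growth discussed in \cite{fnnc} comes from the original proof. By the last sentence of Theorem \ref{thm:main}, the rate in Theorem \ref{thm:net} can be used with $S$ replaced by $2$, whatever the batch size.

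The same proof handles any other measure given by a seminorm that satisfies Eq.~\eqref{eq:semi}. It does not handle Disparate Impact, which is a ratio of group averages and is not part of the main theorem of \cite{fnnc}. Indeed, the pairs of averages $(t,t)$ and $(t/2,t)$ are arbitrarily close for small $t>0$, while their ratios are $1$ and $1/2$.

\appendix

\section{Note on the Hypotheses}
\label{app:hyp}

Three points in the statements of \cite{fnnc} fail if read literally. We record how we read them. The proofs below do not depend on this note.

\begin{itemize}[leftmargin=*]
\item[a.] \emph{The condition $f\le L$ means $|f|\le L$}, which is what the original proof uses. Otherwise, take $y=1$ always and $\mathcal F=\{f\}$, where $f(x)=-M$ with probability $1/(2B)$ and $f(x)=0$ elsewhere. Then $\Omega_L=0$, and the training loss is $\log2$ with probability at least $1/2$. The expected loss is at least $M/(2B)$, with $M$ arbitrary.

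\item[b.] \emph{In the network bound, $L$ also bounds the inputs.} Otherwise, take $f_w(x)=w_2\max\{w_1x,0\}$ on $[0,L/W]$ with $W<1/32$. The hidden unit and the output are bounded by $L$, and the formula asserts that one ball of radius $8LW^2$ covers $\mathcal F$. But $\mathcal F$ contains $\pm W^2x/4$, which are at distance $WL/2>16LW^2$.

\item[c.] \emph{The equalities in \cite[Theorem 3]{fnnc} mean that the quantities share an upper bound.} For example, $\N(\mathcal H,1)=1$ always, while $\N(\mathcal F,1)$ can be large.
\end{itemize}

\section{Proof for Theorem \ref{thm:main}}
\label{app:main}

\begin{lemma}
\label{lem:cover}
Let $\mathcal U$ be a class of functions $X\to I$, and let $c,K>0$. Suppose that each $u:X\to I$ has an associated function $g_u$ of the batch such that, for all $u,u':X\to I$ and all $z$,
\[
0\le g_u(z)\le2c,\qquad |g_u(z)-g_{u'}(z)|\le K\|u-u'\|_\infty.
\]
Then for $\delta\in(0,1)$, with probability at least $1-\delta$, every $u\in\mathcal U$ satisfies
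\[
\Delta(g_u)\le2\inf_{\mu>0}\biggl\{\mu+c\sqrt{\frac{2\log\N(\mathcal U,\mu/K)}{B}}\biggr\}+3c\sqrt{\frac{\log(1/\delta)}{B}}.
\]
\end{lemma}

\begin{proof}
We may assume that the infimum is finite. Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$, we have for every $\lambda>0$ and every $u:X\to I$,
\begin{equation}
\label{eq:mgf}
\E\,e^{-\lambda g_u}\le1-\lambda\E g_u+2\lambda^2c^2\le e^{-\lambda\E g_u+2\lambda^2c^2}.
\end{equation}
Multiplying over the $B$ independent batches gives $\E\,e^{\lambda B\Delta(g_u)}\le e^{2B\lambda^2c^2}$.

Fix $\mu$ with $N=\N(\mathcal U,\mu/K)$ finite, and let $u_1,\dots,u_N$ be the centers of a cover of that radius. Put $t=2c\sqrt{2\log(N/\delta)/B}$ and $\lambda=t/(4c^2)$. Markov's inequality, applied to $\sum_je^{\lambda B\Delta(g_{u_j})}$, gives
\[
\mathbf P\Bigl[\max_j\Delta(g_{u_j})>t\Bigr]\le Ne^{2B\lambda^2c^2-\lambda Bt}=Ne^{-Bt^2/(8c^2)}=\delta.
\]
Every $u\in\mathcal U$ has a center with $|g_u-g_{u_j}|\le\mu$ everywhere, and hence with $\Delta(g_u)\le\Delta(g_{u_j})+2\mu$. So with probability at least $1-\delta$, all $u\in\mathcal U$ satisfy
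\[
\Delta(g_u)\le2\mu+t\le2\biggl\{\mu+c\sqrt{\frac{2\log N}{B}}\biggr\}+2\sqrt2\,c\sqrt{\frac{\log(1/\delta)}{B}}.
\]
The term in braces is not random, and $2\sqrt2<3$. The lemma follows by choosing $\mu$ at the outset so that this term is close enough to its infimum.
\end{proof}

It is enough to prove Theorem \ref{thm:main} with the enlarged radii. As $S\ge2$, the radii $\mu/(2S)$ and $\mu/S$ are at most $\mu/2$, and a smaller radius can only increase a covering number.

\subsubsection*{Bounds for DP, EO and $Q$-mean loss}

Fix a batch, and for $v\in\mathbb{R}^S$ put
\[
\nu_{DP}(v)=|G(v)|,\qquad
\nu_{EO}(v)=|G((1-y)v)|+|G(yv)|,\qquad
\nu_Q(v)=\sqrt{\avg{v}_{y=1}^2+\avg{v}_{y=0}^2}.
\]
Each is a norm of a linear function of $v$, so each is a seminorm. Since $y_i^2=y_i$, the three measures are $\nu_{DP}(p)$, $\nu_{EO}(p-y)$ and $\nu_Q(p-y)$.

Each seminorm is at most a sum of two averages of $|v|$. For $\nu_Q$ these are the averages over the two labels. For $\nu_{DP}$ and $\nu_{EO}$ they are the averages over the two groups, because $|(1-y)v|+|yv|=|v|$. Hence in all three cases
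\begin{equation}
\label{eq:semi}
\boxed{\nu(v)\le2\|v\|_\infty.}
\end{equation}
The two variants of the measures are given by smaller seminorms, and a batch with a missing group or label by $\nu=0$. They therefore satisfy Eq.~\eqref{eq:semi} too.

The vectors $p$ and $p-y$ lie in $[-1,1]^S$, so each measure lies in $[0,2]$. If $h'$ has prediction vector $p'$, the triangle inequality shows that replacing $h$ by $h'$ changes the measure by at most $\nu(p-p')\le2\|h-h'\|_\infty$. Lemma \ref{lem:cover} with $\mathcal U=\mathcal H$, $c=1$ and $K=2$ gives the three bounds.

\subsubsection*{Bounds for cross entropy}

The function $\psi(t)=\log(1+e^t)$ is increasing and $1$-Lipschitz, because $\psi'=\phi$. We have $l^{CE}_f(x,y)=\psi((1-2y)f(x))$. Hence $g_f=l^{CE}_f-\psi(-L)$ lies in $[0,2L]$, is $1$-Lipschitz in $f$, and has the same gap as $l^{CE}_f$. Lemma \ref{lem:cover} with $\mathcal U=\mathcal F$, $c=L$ and $K=1$ gives the last bound. \qed

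\medskip
\noindent\emph{Remark.} The softmax may instead receive two scores $f_0,f_1\in[-L,L]$, with the sup norm taken over both. The loss is then $\psi(f_{1-y}-f_y)$, which ranges over an interval of length $\psi(2L)-\psi(-2L)=2L$. The same argument with $c=L$ and $K=2$ gives the bound at radius $\mu/2$, and hence at radius $\mu/S$.

\section{Proof for Theorem \ref{thm:net}}
\label{app:net}

\begin{proof}
When $\|w\|_1\le W$, every layer fixes $0$ and is $W$-Lipschitz in the sup norm. So the input to layer $j$ has sup norm at most $LW^{j-1}$. Changing one entry of $A_j$ by at most $\eta$ moves the output of that layer by at most $\eta LW^{j-1}$. After the remaining $R+1-j$ layers, $f_w$ has moved by at most $\eta LW^R$.

Take $\eta=r/(DLW^R)$. One at a time, replace each non-zero weight by the nearest multiple of $\eta$ of strictly smaller absolute value. Each step changes one weight by at most $\eta$ and preserves $\|w\|_1\le W$. In total $f_w$ moves by at most $D\eta LW^R=r$. The resulting weights are multiples of $\eta$ in the open interval $(-W,W)$, which contains at most $\lceil2W/\eta\rceil$ of them. Hence
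\[
\N(\mathcal F,r)\le\lceil2W/\eta\rceil^D=\lceil2DLW^{R+1}/r\rceil^D.
\]
Since $\phi$ is $1$-Lipschitz, it maps a cover of $\mathcal F$ to a cover of $\mathcal H$ of the same radius. This proves the first claim.

For the rate, put $T=WBSDL$. The condition on $B$ gives
\[
T\ge\max\{W,1\}\max\{L,1\}\,DS\sqrt B\ge2.
\]
Choose $\mu=c/\sqrt B$, with $c=L$ for $\Omega_L$ and $c=1$ otherwise. The radius $r$ in each $\Omega$ is then at least $c/(2S\sqrt B)$, so
\[
\lceil2DLW^{R+1}/r\rceil\le\lceil4T^{R+1}\rceil\le T^{R+4}\le T^{5R}.
\]
Using $RD\log T\ge\log2$, we conclude that
\[
\Omega\le\frac{c}{\sqrt B}\Bigl(1+\sqrt{10RD\log T}\Bigr)\le5c\sqrt{\frac{RD\log T}{B}}.\qedhere
\]
\end{proof}

\end{document}
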